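# LIMITS OF MODEL TESTING BY A COMPLEXITY CRITERION

Claude

*Autonomous unpublished manuscript*

Stochastic complexity assigns a number to each class of models, and the difference of two such numbers has been proposed as a universal test statistic. We determine how good such a statistic can be when the complexity is replaced by any real function of the class and the data, and the critical value may be tuned to each pair of classes. Two convex classes of normal means at distance $\varepsilon$, with unit variance, can be told apart with $O(\varepsilon^{-2})$ observations in any dimension. For affine classes with at most $k$ parameters, in dimension at least $2k$, we prove that the minimax error of a criterion tends to $\Phi(-c)$ when $k\to\infty$ and $n\varepsilon^2/(2\sqrt k)\to c\in(0,\infty)$. Half of Akaike's penalty attains this limit. For convex classes the worst-case sample size is of order $k/\varepsilon^2$. On a countably infinite alphabet, every measurable criterion is no better than a coin, in worst-case error and at every sample size, for some pair of convex classes that one observation separates almost perfectly.

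*AMS 2020 subject classifications.* 62F03, 62C20, 62B10.

*Key words and phrases.* Model selection criteria, stochastic complexity, composite hypotheses, minimax testing, transitivity.

**1. Introduction.** A model selection criterion judges each class of models without knowing its rivals. Code lengths, marginal likelihoods and penalized likelihoods all work this way, which is why they can rank any classes whatever. On this basis Rissanen (1986, Section 5) proposed testing two disjoint composite hypotheses by the difference of their stochastic complexities; see also Dawid (1984). He observed that for simple hypotheses this is the likelihood ratio test, and hence optimal. We ask how much of this optimality can be extended to composite hypotheses by a better definition of complexity.

Convex hypotheses provide the natural benchmark. For them the best test of a given pair is well understood, and its error is bounded in terms of the distance between the classes alone; see Burnashev (1979), Birgé (1983), Le Cam (1986), and Goldenshluger, Juditsky and Nemirovski (2015). Code lengths fall short of this benchmark because of the effect described by Lindley (1957). That effect can be removed by changing the penalty or the critical value. We exhibit a loss that cannot be removed.

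Our main result is the exact asymptotic minimax error, over all criteria and all critical values, for separated affine classes in the normal model with known variance. With $k$ parameters, the required sample size exceeds that of the best test by a factor of order $\sqrt k$. The second result is that the factor is of order $k$ for general convex classes. The third concerns independent discrete observations. There the factor is of the order of the alphabet size, for small separations in total variation, and on an infinite alphabet no sample size rescues a measurable criterion. All these are worst-case statements over pairs of classes.

The closest earlier results known to us concern goodness of fit, where one class is tested against everything far from it. In $k$ dimensions the factor is $\sqrt k$ for a point, Baraud (2002) and Ingster and Suslina (2003). For the worst convex set it is $k$ up to logarithms, Blanchard, Carpentier and Gutzeit (2018). Those bounds apply to all tests, and so cannot hold for two separated convex classes. We show that a criterion pays the price of goodness of fit even though every comparison asked of it is easy. Logical requirements on model comparison have been studied by Lavine and Schervish (1999) for Bayes factors, and by Whitmeyer (2026) for models consisting of single distributions. Our concern is the sample size.

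**2. Criteria and their tests.** A *class* $H$ is a nonempty set of distributions for the data $x$. A *criterion* is any real-valued function $l(H,x)$ that is measurable in $x$. It need not be a code length, and it may depend on the sample size. To test $H$ against $H'$, put

$$D(x)=l(H',x)-l(H,x).\tag{2.1}$$

A *threshold test* accepts $H$ if $D>t$, accepts $H'$ if $D<t$, and accepts $H$ with a fixed probability if $D=t$. Both this probability and $t\in[-\infty,\infty]$ may depend on the pair in any way. Rissanen's test has $t=0$.

The *risk* of a test is

$$\tfrac12\Big[\sup_{P\in H}P(\text{accept }H')+\sup_{P\in H'}P(\text{accept }H)\Big].\tag{2.2}$$

We write $R_l(H,H')$ for its infimum over the threshold tests based on (2.1). This is at most $1/2$, the risk of a coin. The *minimax risk of criteria* for a collection of pairs is $\inf_l\sup_{(H,H')}R_l(H,H')$.

In the *normal model* we have $n$ independent observations from $N(\mu,I_d)$. Their sum divided by $\sqrt n$ is

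$$x=\theta+\xi,\qquad \theta=\sqrt n\,\mu,\qquad \xi\sim N(0,I_d).$$

Classes are identified with sets of values of $\theta$. A distance $\varepsilon$ between means becomes the distance $r=\sqrt n\,\varepsilon$. A criterion may also use the deviations of the observations from their average, as predictive code lengths do. These are independent of $x$ and have a fixed distribution. In the proofs each copy of $x$ carries its own deviations, which we leave out of the notation.

Let $\Phi$ and $\phi$ denote the standard normal distribution and density functions. For convex classes at distance $r$, a separating hyperplane gives a test with risk at most

$$\Phi(-r/2),\tag{2.3}$$

whatever the dimension. Logarithms are natural throughout.

EXAMPLE 1. We recall why code lengths with $t=0$ do not reach (2.3). Fix $k<d$. Let $H$ be a $k$-dimensional unit cube of means, with $l(H,\cdot)\ge-\log g$ for some density $g$. Draw $\mu$ uniformly from the cube. Let $H'$ be a single point at distance $\varepsilon$ from $\mu$ in a direction perpendicular to the cube, scored by its negative log likelihood.

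The ratio of $g$ to the uniform mixture is bounded in probability, by Markov's inequality. The ratio of that mixture to the true density is $O_P(n^{-k/2})$. Hence

$$D\le r^2/2-(k/2)\log n+O_P(1+r).$$

If $\limsup n\varepsilon^2/(k\log n)<1$, the true class is therefore rejected with probability tending to one.

EXAMPLE 2. The obstacle that affects all criteria is a cycle of Condorcet's kind. We describe it informally; the proofs do not rely on this description. Divide the coordinates into three blocks of length $b$. Draw $\theta=(\theta_1,\theta_2,\theta_3)$ from a diffuse prior, and let $u_1,u_2,u_3$ be independent, randomly directed vectors of length $r$. The classes

$$\begin{aligned}H_1&=\mathbb R^b\times\{\theta_2+u_2\}\times\{\theta_3\},\\ H_2&=\{\theta_1\}\times\mathbb R^b\times\{\theta_3+u_3\},\\ H_3&=\{\theta_1+u_1\}\times\{\theta_2\}\times\mathbb R^b\end{aligned}$$

are at mutual distance $r$. The first two disagree in the third block, where $H_1$ is right. In the second block $H_1$ is wrong, but neither of these two classes discloses $u_2$, and a shift in an unknown direction is invisible when $r^2\ll\sqrt b$. To anyone who sees only $H_1$, $H_2$ and $x$, the data appear to come from $H_1$. A good criterion with $t=0$ must then give $l(H_1,x)<l(H_2,x)$. For the same reason it must give $l(H_2,x)<l(H_3,x)$ and $l(H_3,x)<l(H_1,x)$, which is impossible.

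**3. Main bound.** We begin with affine subspaces, which are the linear regression models with known offsets.

THEOREM 1. *In the normal model, consider all pairs of affine subspaces of $\mathbb R^d$ that have dimension at most $k\le d$ and are at distance at least $r$. Put $v=\min(d,2k)$. Suppose that $k\to\infty$ and*

$$r^2/\sqrt{2v}\to c\in(0,\infty).$$

*Then the minimax risk of criteria tends to $\Phi(-c)$. The limit is attained, with critical value zero, by*

$$l(H,x)=\operatorname{dist}(x,H)^2+\dim H.\tag{3.1}$$

Appendix A contains the proof.

DISCUSSION. In this regime the best test of each pair has risk at most $\exp(-\text{const}\cdot\sqrt k)$, by (2.3), while the worst risk of every criterion stays bounded away from zero. For $d\ge2k$, a risk $\alpha<1/2$ requires asymptotically

$$n\varepsilon^2=2\,\Phi^{-1}(1-\alpha)\sqrt k.$$

Thus the requirement $k\log n$ of Example 1 can be reduced to the order $\sqrt k$ by giving up the coding interpretation, and no further. The lower bound uses only classes that fix some coordinates of the mean and leave the others free.

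On the scale of the negative log likelihood, (3.1) charges $1/2$ per parameter. Akaike (1974) charges $1$, and stochastic complexity charges about $\frac12\log n$. The penalty $1/2$ is itself old. It amounts to comparing the deviance with its degrees of freedom, as in Nelder and Wedderburn (1972), and a related bias correction appears in Shi (2015). What the theorem adds is that no function of the class and the data does asymptotically better.

**4. Convex classes.** The bound (2.3) makes no distinction between affine classes and other convex ones. For criteria the distinction is large.

THEOREM 2. *In the normal model, consider all pairs of closed convex subsets of $\mathbb R^d$ that have dimension at most $k\le d$ and are at distance at least $r$.*

(i) *For every $\delta>0$ there is $a>0$ such that the minimax risk of criteria is at least $\frac12-\delta$ whenever $k\ge1/a$ and $r^2\le ak$.*

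(ii) *If $r\ge\sqrt{k+1}$, the criterion $\operatorname{dist}(x,H)$ with critical value zero has risk at most $\exp\{-(r-\sqrt{k+1})^2/8\}$.*

This theorem and the next two are proved in Appendix B.

DISCUSSION. A criterion needs the order of $k/\varepsilon^2$ observations, which is enough to estimate all $k$ parameters to total accuracy $\varepsilon$. Maximum likelihood with no penalty attains this order. We do not determine the best constant.

The bounds depend on the criterion having to serve very many classes. Suppose that a list of $M$ convex classes at mutual distance at least $r$ is given in advance. We can then score each class by the number of hyperplane tests it loses, and the risk is at most $M\Phi(-r/2)$. Such a score changes with the list, so it is no longer a property of the class and the data alone.

**5. Discrete data.** Now let the data be $n$ independent letters with a common distribution, and measure the distance between letter distributions in total variation. On a finite alphabet, two closed convex classes at distance $\varepsilon$ admit a function with values in $[0,1]$ whose expectations under the two classes are separated by $\varepsilon$. This follows from the minimax theorem. By Hoeffding's inequality, the sample mean of this function gives a test with risk at most $\exp(-n\varepsilon^2/2)$.

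THEOREM 3. *Consider all pairs of closed convex classes on $N$ letters at distance at least $\varepsilon$. For every $\delta>0$ there is $a>0$ such that the minimax risk of criteria is at least $\frac12-\delta$ whenever*

$$N\ge1/a,\qquad 0<\varepsilon\le a,\qquad n\le aN/\varepsilon^2.$$

*Conversely, the distance from the empirical distribution to the class, with critical value zero, has risk at most $\sqrt{N/(n\varepsilon^2)}$.*

On a countably infinite alphabet one pair of classes can be made to serve for all sample sizes. Call a criterion *measurable* if, for each data sequence $x$, the map $H\mapsto l(H,x)$ on the closed convex classes is measurable for the $\sigma$-field generated by the functions $H\mapsto\operatorname{dist}(P,H)$. This is the usual Effros $\sigma$-field.

THEOREM 4. *For every measurable criterion on a countably infinite alphabet and every $\delta>0$, there are closed convex classes $H,H'$ and a set $B$ of letters such that*

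$$P(B)\ge1-\delta\quad(P\in H),\qquad P(B)\le\delta\quad(P\in H'),$$

*and yet $R_l(H,H')=\frac12$ for every sample size $n$.*

For this pair, checking whether the first letter lies in $B$ gives both error probabilities at most $\delta$. No threshold test based on (2.1) has minimum power greater than its size, however long the sample.

## APPENDIX A

PROOF OF THEOREM 1. We first bound the risk of (3.1). By symmetry we may suppose that $\theta\in H$. Let $\Pi,\Pi'$ be the orthogonal projections onto the direction spaces of $H,H'$. Let $u$ be $\theta$ minus its projection onto $H'$, so that $|u|\ge r$. Then

$$D=|u|^2+2\langle u,\xi\rangle+Z,\qquad Z=\xi^{T}(\Pi-\Pi')\xi-\operatorname{tr}(\Pi-\Pi').$$

Hence, for $0<\eta<1$,

$$\Pr(D\le0)\le\Phi(-\eta r/2)+\Pr\{Z\le-(1-\eta)r^2\}.$$

The matrix $\Pi-\Pi'$ has at most $v$ nonzero eigenvalues, all in $[-1,1]$. By Lyapunov's theorem, any sequence of pairs has a subsequence along which $Z/\sqrt{2v}$ converges to a centered normal law with variance in $[0,1]$. The upper limit of the worst risk is therefore at most $\Phi(-(1-\eta)c)$. Let $\eta\to0$.

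For the lower bound, take any sequence of criteria and let $R$ denote their worst risks. We construct two laws for a random pair of classes. Under $P$ the classes are separated. Under $Q$ their random constraints concern disjoint sets of coordinates, so that only goodness of fit can distinguish them. We then show that a criterion behaves alike under both laws. The device of a small hidden overlap is borrowed from the set disjointness problem; see Razborov (1992).

*Step 1. The construction.* Fix $p\in(\frac14,\frac12)$, $h\in(0,1)$, $\eta>0$ and a positive integer $q$. Put

$$m=\lfloor2pv\rfloor,\qquad\beta=\frac{(1+\eta)r^2}{h^2pm}.$$

Then $\beta$ is of order $m^{-1/2}$, and we may assume $\beta\le\frac12$.

Independently for $j\le m$, draw a pair $(\theta_j,\theta_j')$ of points of the grid $\{h,2h,\ldots,m^2h\}$. Each ordered pair of neighboring points has probability $\beta/(2m^2)$. The remaining mass is placed on the diagonal so that both marginals are uniform. Write $\theta_j'=\theta_j+h\zeta_j$. For $j>m$ put $\theta_j=\theta'_j=0$.

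Next draw $S,S'\subset\{1,\ldots,m\}$, treating the coordinates independently.

- Under $Q$, the index $j$ belongs to $S$ only, to $S'$ only, or to neither, with probabilities $p$, $p$, $1-2p$.
- Under $P$ the same rule is used when $\zeta_j=0$. When $\zeta_j\ne0$, the index belongs to both sets with probability $p$, and otherwise to neither.

Define

$$H=\{y:y_j=\theta_j\text{ if }j\in S\text{ or }j>m\},\qquad H'=\{y:y_j=\theta'_j\text{ if }j\in S'\text{ or }j>m\}.$$

Under $P$, both dimensions are $(2p(1-p)+o_P(1))v$, and the squared distance is $h^2|S\cap S'|=(1+\eta+o_P(1))r^2$. Since $2p(1-p)<\frac12$, the pair satisfies the conditions of the theorem with probability tending to one. Set $l=0$ on classes of dimension exceeding $k$.

Draw $x_1,\ldots,x_q$ from $N(\theta,I)$ and $x_{q+1},\ldots,x_{2q}$ from $N(\theta',I)$, independently, and write $X$ for the whole collection. To break ties, take independent uniform variables $U_a,U_a'$ on $[0,1]$ and a number $\kappa>0$, and put

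$$f_a=l(H,x_a)+\kappa U_a,\qquad g_a=l(H',x_a)+\kappa U'_a,\qquad D_a=g_a-f_a.$$

The unknown critical value is eliminated by considering

$$\Psi=\sup_t\frac1q\Big(\#\{a\le q:D_a>t\}-\#\{a>q:D_a>t\}\Big)\in[0,1].$$

Given a threshold test, choose $z$ so that $\Pr(U'_a-U_a>z)$ is its probability of accepting $H$ at a tie. Conditionally on $(\theta,\theta',S,S')$, the probability of $D_a>t+\kappa z$ tends to the test's acceptance probability as $\kappa\to0$. There are finitely many values of $(\theta,\theta',S,S')$. We can therefore choose $\kappa$, for each member of the sequence, so that

$$E_P\Psi\ge1-2R-o(1).\tag{A.1}$$

*Step 2. Products of a function of $H$ and a function of $H'$.* Put $A_j=\theta_j$ if $j\in S$, and $A_j=*$ otherwise. Define $B_j$ in the same way from $\theta'_j$ and $S'$. Then $A$ determines $H$ and $B$ determines $H'$.

In this step and the next we condition on $X$, whose law is the same under $P$ and $Q$. The pairs $(A_j,B_j)$ are then independent under either law. Their marginals agree under the two laws, because each index belongs to each set with probability $p$ whatever $(\theta,\theta')$ is. Norms below are the $L^2$ norms for these marginals.

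Let $w_j(y,y')$ be the posterior probability that $(\theta_j,\theta'_j)=(y,y')$. Comparing the normal likelihoods gives, for $|y-y'|=h$,

$$w_j(y,y')\le\lambda\sqrt{w_j(y,y)\,w_j(y',y')},\qquad \lambda=\beta\max_{j\le m}\exp\Big\{\tfrac12\Big|\sum_{a\le q}x_{aj}-\sum_{a>q}x_{aj}\Big|\Big\}.\tag{A.2}$$

The largest exponent is $O_P(\sqrt{\log m})$, so $\lambda\to0$ in probability.

For functions $F$ of $A_j$ and $G$ of $B_j$, the definitions give

$$E_P(FG)-E_Q(FG)=p\sum_{|y-y'|=h}w_j(y,y')\,[F(y)-F(*)]\,[G(y')-G(*)].$$

Also $p\sum_yw_j(y,y)[F(y)-F(*)]^2\le2\|F\|^2$, and likewise for $G$. Apply (A.2) and the Cauchy–Schwarz inequality to each of the two shifts $y'=y\pm h$. This yields

$$|E_P(FG)-E_Q(FG)|\le4\lambda\|F\|\,\|G\|.\tag{A.3}$$

Under $Q$, at most one of $A_j,B_j$ differs from $*$. Thus $E_Q(FG)$ is unchanged if $F$ and $G$ are replaced by their conditional means given $1\{j\in S\}$ and $1\{j\in S'\}$, respectively. These indicators have correlation $-\rho$, where $\rho=p/(1-p)<1$. On functions of mean zero, the bilinear form $E_Q(FG)$ therefore has norm at most $\rho$. By (A.3), the form $E_P(FG)$ has norm at most $\rho+4\lambda$ there.

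We pass to all coordinates as in Witsenhausen (1975). Decompose the functions of $A$, and those of $B$, into orthogonal subspaces indexed by $T\subset\{1,\ldots,m\}$. The subspace for $T$ is spanned by products of mean zero functions of the coordinates in $T$. Both forms vanish between subspaces with different indices. On the subspaces with index $T$, each is a tensor product of $s=|T|$ one-coordinate forms. Replacing the factors one at a time, we see that when $\rho+4\lambda<1$ the difference has norm at most

$$4\lambda s(\rho+4\lambda)^{s-1}\le\frac{4\lambda}{1-\rho-4\lambda}.$$

After averaging over $U,U'$, we conclude that

$$|E_P(FG)-E_Q(FG)|\le\omega\tag{A.4}$$

for all functions $F(A,U)$ and $G(B,U')$ with values in $[0,1]$. Here $\omega$ depends only on $X$ and tends to zero in probability.

*Step 3. Comparisons.* The statistic $\Psi$ depends only on the order of the $D_a$. It is therefore determined by comparing $f=f_a-f_b$ with $g=g_a-g_b$ for the fewer than $2q^2$ pairs $a<b$.

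For each such pair, $f$ and $g$ have continuous distributions, and these are the same under $P$ and $Q$. Divide the line into $J$ intervals $I_1,\ldots,I_J$, each of probability at most $2/J$ for both variables. Say that a *collision* occurs if $f$ and $g$ fall in the same interval.

Put $F_i(S)=Q(f\in I_i\mid S)$ and $G_i(S')=Q(g\in I_i\mid S')$. Under $Q$, given $S$ and $S'$, the vectors $A$ and $B$ are independent, and the law of each depends only on its own set. The collision probability under $Q$ is thus

$$\sum_iE_Q(F_iG_i)=\sum_i\sum_T(-\rho)^{|T|}\hat F_i(T)\hat G_i(T),\tag{A.5}$$

where the coefficients refer to the orthonormal products of standardized Bernoulli($p$) variables.

For an integer $s$, the terms with $|T|>s$ contribute at most $\rho^s$, because $\sum_i\|F_i\|^2\le1$ and $\sum_i\|G_i\|^2\le1$. For the other terms we use the hypercontractive inequality in O'Donnell (2014, Theorem 10.21). It implies that a polynomial $V$ of degree at most $s$ in independent Bernoulli($p$) variables, $\frac14\le p\le\frac12$, satisfies $\|V\|_4\le6^{s/2}\|V\|_2$. By Hölder's inequality, the part of $F_i$ of degree at most $s$ then has norm at most

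$$6^{s/2}\|F_i\|_{4/3}\le6^{s/2}(2/J)^{3/4}.$$

The same holds for $G_i$. Hence (A.5) is at most $\rho^s+3\cdot6^s/\sqrt J$.

When no pair $a<b$ has a collision, $\Psi$ is determined by the intervals into which all the differences fall. There are at most $J^{4q^2}$ configurations of intervals, and (A.4) applies to the indicator of each. Consequently

$$|E_P(\Psi\mid X)-E_Q(\Psi\mid X)|\le2J^{4q^2}\omega+2q^2\big(\rho^s+3\cdot6^s/\sqrt J\big).$$

The left side is at most one. Average over $X$, and let first $k$, then $J$, and then $s$ tend to infinity. We obtain

$$E_P\Psi-E_Q\Psi\to0.\tag{A.6}$$

*Step 4. The value under $Q$.* We no longer condition on $X$. Put $b_j=\theta'_j$ for $j\in S'$, and $b_j=\theta_j$ otherwise. Condition on $(S,S',b)$, which under $Q$ determines both classes. With probability at least $1-2/m$, no $b_j$ with $j\le m$ is an endpoint of the grid. In that case the $\zeta_j$ are independent, taking the values $-1,0,1$ with probabilities $\beta/2,1-\beta,\beta/2$.

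The first $m$ coordinates of $x_1-b$ are then independent. They have density $\phi$ outside $S'$, and on $S'$ they have density

$$\bar\phi=\phi\,(1+\beta W),\qquad W(z)=e^{-h^2/2}\cosh(hz)-1.$$

For $x_{q+1}-b$ the two densities are interchanged. Under $\phi$, the variable $W\ge-1$ has mean zero, variance $\cosh(h^2)-1$, and finite moments of all orders. Moreover,

$$m\beta^2\big(\cosh(h^2)-1\big)\to\sigma^2=\frac{(1+\eta)^2c^2(\cosh(h^2)-1)}{p^3h^4}.$$

The log likelihood ratio of the two laws is a sum of $m$ independent terms $\pm\log(1+\beta W)$. By Taylor's formula and Lyapunov's theorem, it is asymptotically $N(\pm\sigma^2/2,\sigma^2)$ under the two laws, uniformly in $S'$. Their total variation distance therefore tends to $2\Phi(\sigma/2)-1$. This distance bounds the difference between the distribution functions of $D_1$ and $D_{q+1}$.

It remains to compare these functions with their empirical versions. The $x_a$ are dependent through $\zeta$, but only weakly. The squared maximal correlation between $\zeta_j$ and $x_{aj}$ is at most

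$$E\int\frac{\phi(z-h\zeta_j)^2}{\bar\phi(z)}\,dz-1\le\nu=\frac{\beta e^{h^2}}{1-\beta},$$

by the Cauchy–Schwarz inequality and $\bar\phi\ge(1-\beta)\phi$. The decomposition in Step 2 gives the same bound for the whole vectors $\zeta$ and $x_a$. Thus $Q(D_a\le t\mid\zeta)$ has variance at most $\nu$. Within either group of $q$ samples, the empirical distribution function at a fixed point has variance at most $1/q+\nu$.

By monotonicity, evaluation at the quantiles of orders $1/L,\ldots,(L-1)/L$ bounds its expected uniform error by $1/L+L\sqrt{1/q+\nu}$. Take $L=\lceil q^{1/4}\rceil$. Since $\nu\to0$,

$$\limsup E_Q\Psi\le2\Phi(\sigma/2)-1+6q^{-1/4}.\tag{A.7}$$

Together, (A.1), (A.6) and (A.7) give $\liminf R\ge\Phi(-\sigma/2)-3q^{-1/4}$. Finally let $q\to\infty$, $\eta\to0$, $h\to0$ and $p\to\frac12$. Then $\sigma\to2c$, which proves the theorem. □

## APPENDIX B

The remaining lower bounds follow from one lemma. As in McGarvey (1953), we give each pair of classes its own block of the problem, so that any pattern of pairwise verdicts can be produced. As in Erdős and Moon (1965), we then count how few patterns can be explained by scores.

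Let the law of the data depend on an $m\times m$ array $\vartheta=(\vartheta_{ij})$ of blocks with values in a set $\Theta$, where $m\ge3$. Let $\mathcal S$ be a finite set. For each sign and each $s\in\mathcal S$, suppose we have a set $K^\pm(s)\subset\Theta$ and a point $p^\pm(s)\in K^\pm(s)$. Let $\pi^\pm$ be a distribution with finite support in $\bigcap_sK^\pm(s)$. We assume that each side can imitate the other, in the following sense.

(I) Fix all blocks but one. Drawing that block from $\pi^+$, and setting it equal to $p^-(s)$ with $s$ uniform on $\mathcal S$, give laws for the data within total variation $\tau$. The same holds with the signs interchanged.

Draw all $s^+_{ij}$ and $s^-_{ij}$ independently and uniformly from $\mathcal S$, and put

$$H_i=\{\vartheta:\vartheta_{ij}\in K^+(s^+_{ij})\text{ for all }j\},\qquad H'_j=\{\vartheta:\vartheta_{ij}\in K^-(s^-_{ij})\text{ for all }i\}.$$

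LEMMA. *Let $f_i(x)$ be real scores that depend on the draw only through row $i$ of $s^+$. Let $g_j(x)$ be real scores that depend on it only through column $j$ of $s^-$. Let $R_{ij}$ be the infimum of the risks of threshold tests of $H_i$ against $H'_j$ based on $g_j-f_i$. Under* (I),

$$\frac1{m^2}\sum_{i,j}ER_{ij}\ge\frac12-\sqrt{\frac{3\log m}{2m}}-m\tau.\tag{B.1}$$

*This remains true if the suprema in* (2.2) *are restricted to the finitely many arrays whose blocks are all points $p^\pm(s)$ or support points of $\pi^\pm$.*

PROOF. For each $(i,j)$ choose a test with risk at most $R_{ij}+\eta$, depending on the draw only through the relevant row and column. Write its verdict as $+$ when it accepts $H_i$, and as $-$ otherwise.

Draw independent uniform signs $\sigma_{ija}$, for $1\le i,j,a\le m$. For each $a$ generate a data set $x_a$ from the array whose block $(i,j)$ is $p^+(s^+_{ij})$ or $p^-(s^-_{ij})$, according to $\sigma_{ija}$. Apply every test to every data set, using one tie-breaking coin for each test.

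Fix $(i,j,a)$ and condition on the signs. Suppose that $\sigma_{ija}=+$. The only blocks that can keep the array outside $H_i$ are the blocks $(i,j')$ with $\sigma_{ij'a}=-$. They are determined by variables $s^-_{ij'}$ with $j'\ne j$, on which the test does not depend. By (I), replacing these blocks one at a time with draws from $\pi^+$ changes the joint law of the test and $x_a$ by at most $m\tau$. After the replacements the array lies in $H_i$. The case $\sigma_{ija}=-$ is symmetric. Therefore

$$\Pr(\text{verdict of test }(i,j)\text{ on }x_a\text{ differs from }\sigma_{ija})\le ER_{ij}+\eta+m\tau.\tag{B.2}$$

On the other hand, once the coins are tossed, the verdicts are the signs of

$$g_j(x_a)-f_i(x_a)-t_{ij}$$

for suitable finite $t_{ij}$. These are $m^3$ fixed linear forms in $3m^2$ real numbers. The positivity sets of a vector space of functions of dimension at most $V$, on $M\ge V$ points, number at most $(eM/V)^V$; see Sauer (1972) and Dudley (1978). So the array of verdicts always belongs to a fixed family of at most $m^{3m^2}$ arrays.

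A fixed array agrees with $\sigma$ in a fraction of places that is an average of $m^3$ fair Bernoulli variables. By Hoeffding's bound on its moment generating function, the expected maximum of this fraction over the family is at most

$$\frac12+\sqrt{\frac{3m^2\log m}{2m^3}}.$$

Compare this with the average of (B.2), and let $\eta\to0$. □

*A construction for Theorems 2 and 3.* Suppose that a word $s\in\{-1,1\}^b$ is observed through independent components. Component $j$ has density $u_j^+$ or $u_j^-$ according to $s_j$. Assume that

$$\Big(\int\sqrt{u_j^+u_j^-}\Big)^2\ge1-\delta_j,\qquad\sum_j\delta_j\le b/32.\tag{B.3}$$

We use the soft covering idea of Wyner (1975). Let $C$ be a list of $M=\lceil e^{b/16}\rceil$ independent uniform words. Let $P_C$ be the law of the observation when the word is uniform on $C$, and $\bar P$ its law when the word is uniform on the whole cube. By independence of the words,

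$$E\chi^2(P_C\,\|\,\bar P)\le\frac1M\prod_j\Big(2-\int\frac{2u_j^+u_j^-}{u_j^++u_j^-}\Big)\le\frac1M\prod_j(1+\delta_j)\le e^{-b/32}.\tag{B.4}$$

The second inequality holds because the integral is at least the squared affinity in (B.3), by Cauchy–Schwarz. We can thus fix $C$ with $P_C$ within total variation $e^{-b/64}$ of $\bar P$.

Let $\mathcal S$ consist of the words $s$ with $\langle s,c\rangle\le b/2$ for all $c\in C$. By Hoeffding's inequality, it omits at most a fraction $Me^{-b/8}\le2e^{-b/16}$ of the cube.

Take $\Theta=[-1,1]^{3b}$, and write $\mathbf 0,\mathbf 1$ for the constant vectors of length $b$. Put

$$p^+(s)=(s,\mathbf 0,\mathbf 1),\qquad p^-(s)=(\mathbf 0,s,-\mathbf 1).$$

With $c$ uniform on $C$, let $\pi^+$ be the law of $(\mathbf 0,c,-\mathbf 1)$ and $\pi^-$ the law of $(c,\mathbf 0,\mathbf 1)$. Let $K^\pm(s)$ be the convex hull of $p^\pm(s)$ and the support of $\pi^\pm$. When each group of $b$ coordinates is observed independently in the manner above, (I) holds with $\tau=3e^{-b/64}$.

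The inner product with $(s,-s',-\frac34\mathbf 1)$ is at least $b/4$ on $K^+(s)$ and at most $-b/4$ on $K^-(s')$. All coordinates of this vector lie in $[-1,1]$. Hence

$$\|y-y'\|_1\ge b/2\qquad\big(y\in K^+(s),\ y'\in K^-(s')\big).\tag{B.5}$$

Given $\delta$, choose $m$ so that the square root in (B.1) is at most $\delta/2$. For all sufficiently large $b$ we also have $m\tau\le\delta/2$. For any criterion, the lemma then supplies a pair $H_i,H'_j$ with risk at least $\frac12-\delta$.

PROOF OF THEOREM 2. For (i), put $b=\lfloor k/(3m^2)\rfloor$ and $\gamma^2=1/32$. Let $\theta$ be $\gamma\vartheta$, padded with zeros. The squared affinity of $N(\gamma,1)$ and $N(-\gamma,1)$ is $e^{-\gamma^2}\ge1-\gamma^2$, so (B.3) holds. The classes are polytopes of dimension at most $k$. By (B.5), their squared distance is at least $\gamma^2(b/2)^2/(3b)=b/384$. Since $m$ depends only on $\delta$, this proves (i).

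For (ii), suppose that $\theta\in H$. An error implies $\operatorname{dist}(x,H')\le|\xi|$. Let $\xi_0$ be the projection of $\xi$ onto the span of $H'-\theta$, which has dimension at most $k+1$. By Pythagoras' theorem, an error implies $\operatorname{dist}(\theta+\xi_0,H')\le|\xi_0|$.

Let $u$ be the unit vector from $\theta$ toward the nearest point of $H'$. By convexity, $\langle u,y-\theta\rangle\ge r$ for all $y\in H'$. An error therefore implies

$$|\xi_0|+\langle u,\xi_0\rangle\ge r.$$

The left side is a 2-Lipschitz function of $\xi$ with mean at most $\sqrt{k+1}$. The Gaussian concentration inequality gives the stated bound. □

PROOF OF THEOREM 3. Put $b=\lfloor N/(6m^2)\rfloor$, $L=3bm^2$ and $\gamma=12m^2\varepsilon$. Assign a pair of letters to each of the $L$ real coordinates $y$ of $\vartheta$, and give these letters the probabilities $(1\pm\gamma y)/(2L)$. If $a$ is small enough, then $\gamma\le1$, $b$ is as large as required, and $n\gamma^2\le b/32$. The classes are closed and convex. By (B.5), their distance is at least $\gamma(b/2)/(2L)=\varepsilon$.

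The sequence of pairs into which the observations fall has a law that does not depend on $\vartheta$. Given this sequence, the coordinates are observed independently. If pair $j$ occurs $n_j$ times, its squared affinity is $(1-\gamma^2)^{n_j}\ge1-n_j\gamma^2$. Thus (B.3) and (B.4) hold for every such sequence. Averaging the total variation over the sequence before fixing $C$ gives (I) with the same $\tau$. By symmetry, one $C$ serves for all groups of $b$ coordinates. The lower bound follows.

For the converse, an error implies that the empirical distribution is at least $\varepsilon/2$ from the true one. The expected distance is at most $\frac12\sqrt{N/n}$. Markov's inequality finishes the proof. □

PROOF OF THEOREM 4. Fix an integer $L\ge\max(2,1/\delta)$. For each $m\ge3$ we make the following construction.

Let $Y^+$ and $Y^-$ be disjoint copies of a set with $Lm^4$ elements, and let $\mathcal S$ be the family of subsets of that set with $m^4$ elements. Let $\Theta$ consist of the distributions on $Y^+\cup Y^-$. An array $\vartheta$ defines a product distribution on the finite alphabet $\mathcal Y_m=(Y^+\cup Y^-)^{m\times m}$.

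Let $p^\pm(s)$ be the uniform distribution on the copy of $s$ in $Y^\pm$. Let $\pi^\pm$ be the point mass at the uniform distribution on $Y^\mp$. Let $K^\pm(s)$ be the segment joining these two distributions.

Suppose that $n\le m$. In either experiment of (I), given that the $n$ values observed in the block are distinct, they are uniform among the distinct $n$-tuples. They fail to be distinct with probability at most $n^2/m^4$. So (I) holds with $\tau=m^{-2}$.

Independently for each $m$, draw the arrays $s^\pm$ and a uniform index pair $(i,j)$. Let $C_m$ consist of all distributions on $\mathcal Y_m$ whose marginal at $(i,j')$ lies in $K^+(s^+_{ij'})$ for every $j'$. Define $C'_m$ in the same way from column $j$ and the sets $K^-$. Let $B_m$ be the set of letters whose entry $(i,j)$ lies either in the copy of $s^+_{ij}$ in $Y^+$, or in $Y^-$ outside the copy of $s^-_{ij}$. This set has probability at least $1-1/L$ under $C_m$ and at most $1/L$ under $C'_m$.

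Identify the infinite alphabet with the disjoint union of the $\mathcal Y_m$. Let $H$ consist of all mixtures $\sum_m\lambda_mP_m$ with $P_m\in C_m$, and define $H'$ likewise. These classes are closed and convex, and $B=\bigcup_mB_m$ has the required property. They are measurable functions of the draws. Indeed, the distance from a distribution to $H$ is the infimum of its distances to the convex hulls of finitely many $C_m$, and the same holds for $H'$.

Fix $n$. For $m\ge\max(n,3)$, let $R_{n,m}$ be $R_l(H,H')$ with the suprema restricted to the finitely many product distributions on $\mathcal Y_m$ specified in the lemma. It is measurable, since it depends only on the $m$th draw and on the ordering of finitely many values of $D$. Also

$$R_{n,m}\le R_l(H,H')\le\tfrac12.$$

Condition on all draws except the $m$th. Then $l(H,x)$ depends only on $i$, on row $i$ of $s^+$, and on $x$. Similarly, $l(H',x)$ depends only on $j$, on column $j$ of $s^-$, and on $x$. The lemma gives

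$$ER_{n,m}\ge\frac12-\sqrt{\frac{3\log m}{2m}}-\frac1m.$$

Hence $\sup_mR_{n,m}=\frac12$ almost surely. There are countably many $n$, so almost every draw gives a pair with $R_l(H,H')=\frac12$ for all $n$. □

## REFERENCES

AKAIKE, H. (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control* **19** 716–723.

BARAUD, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** 577–606.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

BLANCHARD, G., CARPENTIER, A. and GUTZEIT, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Statist.* **12**. arXiv:1702.03760.

BURNASHEV, M. V. (1979). On the minimax detection of an inaccurately known signal in a white Gaussian noise background. *Theory Probab. Appl.* **24** 107–119.

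DAWID, A. P. (1984). Statistical theory: the prequential approach. *J. Roy. Statist. Soc. Ser. A* **147** 278–292.

DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

ERDŐS, P. and MOON, J. W. (1965). On sets of consistent arcs in a tournament. *Canad. Math. Bull.* **8** 269–271.

GOLDENSHLUGER, A., JUDITSKY, A. and NEMIROVSKI, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.* **9**. arXiv:1311.6765.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

LAVINE, M. and SCHERVISH, M. J. (1999). Bayes factors: what they are and what they are not. *Amer. Statist.* **53** 119–122.

LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

LINDLEY, D. V. (1957). A statistical paradox. *Biometrika* **44** 187–192.

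MCGARVEY, D. C. (1953). A theorem on the construction of voting paradoxes. *Econometrica* **21** 608–610.

NELDER, J. A. and WEDDERBURN, R. W. M. (1972). Generalized linear models. *J. Roy. Statist. Soc. Ser. A* **135** 370–384.

O'DONNELL, R. (2014). *Analysis of Boolean Functions.* Cambridge Univ. Press.

RAZBOROV, A. A. (1992). On the distributional complexity of disjointness. *Theoret. Comput. Sci.* **106** 385–390.

RISSANEN, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* **14** 1080–1100.

SAUER, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13** 145–147.

SHI, X. (2015). A nondegenerate Vuong test. *Quant. Econ.* **6** 85–121.

WHITMEYER, M. (2026). How to pick a model if you must. arXiv:2610.38170.

WITSENHAUSEN, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28** 100–113.

WYNER, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.
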